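# ON THE WORST-CASE ORDER OF CONVERGENCE OF A PENALTY METHOD FOR CONTROL OF THE SIGNORINI PROBLEM WITH THE $p$-LAPLACIAN

Claude

*Autonomous unpublished manuscript*

We study the error in the optimal value produced by the penalty method of Solonoukha (1996) for control of the Signorini problem in $W_p^1(\Omega)$, $\Omega\subset\mathbb R^n$, $p\ge2$. Data and controls lie in $L_q(\Omega)$, $q=p/(p-1)$. The utility function is bounded below, coercive and Lipschitz on bounded subsets of $L_q\times L_p$. The domain is convex or $C^1$ (smooth if $p=2$). For an operator with absorption and bounded control sets we determine the worst-case exponent of convergence for all $p\ge2$ and $n\ge2$; it equals $1/(p(p-1))$ if $n\ge p$. We do the same when the controls range over a ball whose radius avoids a null set; the exponent is then $p/(2p^2-3p+2)$ if $n\ge pq/2$. Fixed problems attain both orders up to logarithmic factors. Without absorption and for $n>pq$, there is no rate at all at exceptional radii.

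## 1. Introduction

A control problem for a variational inequality can be approximated by treating the reaction of the constraint as an additional control and penalizing the failure of complementarity. Solonoukha (1996) proposed such a method for nonlinear operators. Its first model problem is the Signorini problem for an operator of $p$-Laplace type, with the penalty

$$\frac1\varepsilon\Big(\int_\Gamma v|y|\,d\Gamma+\beta\int_\Gamma (y^-)^p\,d\Gamma\Big),$$

where $v\ge0$ is the conormal derivative of the state $y$. The convergence theorem of that paper is qualitative, and its concluding section names the absence of an error estimate as a limitation. We find which estimates are possible.

Related schemes for the linear obstacle problem were studied by Bergounioux (1997) and by Hintermüller and Kopacka (2009). The closest quantitative results known to us also concern linear operators. Chouly and Hild (2013) estimate the error of the classical penalty method for contact problems without control, using the Sobolev regularity of the reaction. Schiela and Wachsmuth (2013) obtain rates for smoothing methods in obstacle control. Hintermüller *et al.* (2014) treat penalized state constraints by interpolating between the regularity of the state and its integral violation of the constraint. For the degenerate operators considered here, monotonicity and an $L_q(\Gamma)$ bound on the reaction give only the exponent $1/(p^2-1)$ (Remark 2).

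Our main step (Section 4) is to lift a supersolution above the obstacle by a function of small *weighted* energy. For $p>2$ the construction works in convex and $C^1$ domains and needs no regularity of the gradient or of the reaction. It gives two error bounds in terms of the penalty, and hence two orders of convergence (Section 5). The first holds for an operator with absorption and any bounded control set. The second holds for control balls of almost every radius. The passage from error bounds to penalty estimates is classical (Luo *et al.*, 1996).

Section 6 shows that neither exponent can be increased. The first is attained with the tracking function of Solonoukha (1996) and nonnegative controls, and for $p=2$ also with every control ball. The second is attained with a specially constructed Lipschitz utility function. For $p>2$ we do not decide whether it is attained with the tracking function. A third example shows that the original model problem, which permits zero absorption, admits no rate in general when $n>pq$.

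## 2. Problem Formulation

Let $n\ge2$, $2\le p<\infty$ and $q=p/(p-1)$, so that $pq=p+q$. Let $\Omega\subset\mathbb R^n$ be a bounded domain with boundary $\Gamma$. Throughout, **$\Omega$ is convex or of class $C^1$ if $p>2$, and of class $C^\infty$ if $p=2$.** We write $\|\cdot\|_s$ for the norm of $L_s(\Omega)$, $t^\pm=\max(\pm t,0)$ and $j(t)=|t|^{p-2}t$. Put

$$V=W_p^1(\Omega),\qquad K=\{y\in V: y|_\Gamma\ge0\},\qquad K^+=\{v\in V^*:\langle v,\xi\rangle\ge0\ \ \forall\xi\in K\}.$$

Let $\Phi(\zeta)=\frac1p\sum_i|\zeta_i|^p$, as in (Solonoukha, 1996), or $\Phi(\zeta)=\frac1p|\zeta|^p$. With $a=D\Phi$ and a constant absorption coefficient $c\ge0$, set

$$\langle \mathbf Ay,\xi\rangle=\int_\Omega \big(a(Dy)\cdot D\xi+c\,j(y)\xi\big).$$

In both cases we have the elementary inequalities

$$\big(a(\zeta+\eta)-a(\zeta)\big)\cdot\eta\ge c_0\Big(|\eta|^p+\sum_i|\zeta_i|^{p-2}\eta_i^2\Big),\tag{1}$$

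$$\Phi(\zeta+\eta)-\Phi(\zeta)-a(\zeta)\cdot\eta\le C\big(|\zeta|^{p-2}|\eta|^2+|\eta|^p\big).\tag{2}$$

For $f\in L_q(\Omega)$, the solution set of the Signorini problem is

$$S(f)=\{y\in K:\ \mathbf Ay-f\in K^+,\ \langle\mathbf Ay-f,y\rangle=0\}.$$

If $c>0$, it consists of one element, also denoted by $S(f)$. Fix $\beta>0$ and put

$$F(y,v)=\langle v,|y|\rangle+\beta\int_\Gamma(y^-)^p .$$

For $U\subset L_q(\Omega)$, the values of the initial and the auxiliary problem are

$$J=\inf\{L(u,y):\ u\in U,\ y\in S(f+u)\},$$

$$J_\varepsilon=\inf\{L(u,y)+\varepsilon^{-1}F(y,v):\ u\in U,\ 0\le v\in L_q(\Gamma),\ \mathbf Ay=f+u+v\}.\tag{3}$$

We do not need these infima to be attained.

**Definition 1.** A function $L:L_q(\Omega)\times L_p(\Omega)\to\mathbb R$ is *regular* if it is bounded below, is Lipschitz on bounded sets, and tends to $+\infty$ as $\|y\|_p\to\infty$, uniformly in $u$.

Only regular $L$ are considered. Example 1 of (Solonoukha, 1996) uses

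$$L_0(u,y)=\|y-z_d\|_p^p+\|u\|_q^q,\qquad U_M=\{u:\|u\|_q\le M\}.$$

We write $J(M)$ for the value $J$ with $U=U_M$. The following term is taken from (Clarke, 1983).

**Definition 2.** A radius $M>0$ is *calm* if $J(M)<\infty$ and $J(M+\delta)\ge J(M)-C\delta$ for some $C$ and all $\delta>0$.

Since $J(\cdot)$ is monotone and bounded below, almost every $M$ with $J(M)<\infty$ is calm. For $L_0$ all sufficiently large radii are calm. Indeed, $(u,y)=(-f,0)$ is then feasible, and $J(\cdot)$ is constant once $M^q\ge J(M)$.

**Remark 1.** The value (3) is unchanged if all $v\in K^+$ are admitted. By the bipolar theorem, any $v\in K^+\setminus\{0\}$ is a limit in $V^*$ of nonnegative $v_m\in L_q(\Gamma)$. We may normalize them so that $\langle v_m,1\rangle=\langle v,1\rangle>0$. The equations $\mathbf Ay_m=f+u+v_m$ are solvable; for $c=0$ we give $y_m$ the mean value of $y$. By (1), $y_m\to y$ in $V$, and so $F(y_m,v_m)\to F(y,v)$. In particular, $J_\varepsilon\le J$.

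Our exponents are

$$\gamma_1=\max\Big\{\frac qp,\ q-\frac np\Big\},\quad \gamma_2=\max\Big\{\frac q2,\ q-\frac np\Big\},\quad \theta_i=\frac{\gamma_i}{pq-1},\quad \alpha_i=\frac{\theta_i}{1-\theta_i}.$$

Thus

$$\alpha_1=\frac1{p(p-1)}\ \text{ if } n\ge p,\qquad \alpha_2=\frac p{2p^2-3p+2}\ \text{ if } n\ge \frac{pq}2,$$

and $\alpha_1=\alpha_2=1/2$ for $p=2$.

We set $\Omega_\rho(x)=\Omega\cap B(x,\rho)$ and $\Gamma_\rho(x)=\Gamma\cap B(x,\rho)$. We fix a radial $\omega\in C_0^\infty(B(0,1))$ with $0\le\omega\le1$ and $\omega=1$ on $B(0,1/2)$, and write $\omega_{x,\rho}=\omega((\cdot-x)/\rho)$.

## 3. Preliminaries

In this section $0\le g\in L_q(\Omega)$, and $z\in V$ satisfies

$$\int_\Omega a(Dz)\cdot D\xi\le\int_\Omega g\xi\qquad\text{for all } 0\le\xi\in V.\tag{4}$$

The constants $C$, $C_0$, $C_1$ depend only on $p$ and $\Omega$. For $x\in\overline\Omega$ and $0<\rho\le1$ define

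$$\mu(x,\rho)^p=\rho^{-n}\int_{\Omega_\rho(x)}(z^+)^p,\qquad G(x,\rho)=\rho^{pq}\int_{\Omega_\rho(x)}g^q,$$

$$H(x,\rho)^p=\rho^{-n}G(x,\rho)+\rho^{1-n}\int_{\Gamma_\rho(x)}(z^+)^p.$$

Test (4) with $\eta^p(z-k)^+$, where $\eta$ is a cut-off function, and use Young's inequality. For $k\in\mathbb R$ and $0<s<t\le\rho$ this gives

$$(t-s)^p\int_{\Omega_s(x)}|D(z-k)^+|^p\le C\Big(\int_{\Omega_t(x)}((z-k)^+)^p+G(x,\rho)\Big).\tag{5}$$

The first statement is De Giorgi's iteration (Ladyzhenskaya and Uraltseva, 1968), stopped when the source term begins to dominate.

**Proposition 1.** *There is $C_0$ such that*

$$\int_{\Omega_{\rho/2}(x)}((z-k)^+)^p\le G(x,\rho)\qquad\text{for } k\ge C_0\,\mu(x,\rho).\tag{6}$$

*If $n<pq$, then at every Lebesgue point $x\in\Omega$ of $z$,*

$$z(x)\le C\big(\mu(x,\rho)+\rho^{q-n/p}\|g\|_q^{q/p}\big).\tag{7}$$

*Proof.* The embedding $W_1^1\subset L_{n/(n-1)}$, applied to $|\xi|^p$, yields

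$$\|\xi\|_p^p\le C\big(\rho^{-n}|\{\xi\ne0\}|\big)^{1/n}\big(\rho^p\|D\xi\|_p^p+\|\xi\|_p^p\big),\qquad \xi\in V.\tag{8}$$

We may assume $k>0$. Put

$$k_i=(1-2^{-i})k,\qquad t_i=(1+2^{-i})\rho/2,\qquad I_i=\int_{\Omega_{t_i}(x)}((z-k_i)^+)^p,\qquad Y_i=\frac{I_i}{k^p\rho^n}.$$

Apply (8) to $(z-k_{i+1})^+$, cut off between the radii $t_{i+1}$ and $(t_i+t_{i+1})/2$. By (5) and Chebyshev's inequality,

$$I_{i+1}\le C4^{ip}\,Y_i^{1/n}\big(I_i+G(x,\rho)\big).$$

If $I_i\le G(x,\rho)$ for some $i$, then (6) holds. Otherwise $Y_{i+1}\le2C4^{ip}Y_i^{1+1/n}$ for all $i$. Since $Y_0\le C_0^{-p}$, for large $C_0$ we get $Y_i\to0$, and the left side of (6) vanishes.

Now let $n<pq$, $\rho_i=2^{-i}\rho$ and $s_i=2^{n/p}\rho_{i-1}^{q-n/p}\|g\|_q^{q/p}$. Define $l_1=C_0\mu(x,\rho)$ and $l_{i+1}=l_i+C_0s_i$. Each $z-l_i$ satisfies (4), so (6) gives inductively

$$\rho_i^{-n}\int_{\Omega_{\rho_i}(x)}((z-l_i)^+)^p\le s_i^p .$$

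The $s_i$ decrease geometrically. Hence $z(x)\le\lim l_i$, which proves (7). ■

**Proposition 2.** *There is $C_1$ with the following property. For every $\tau\in(0,1/8]$ there is $\rho_0\in(0,1]$, depending only on $\tau$, $p$ and $\Omega$, such that for $x\in\Gamma$ and $\rho\le\rho_0$,*

$$H(x,\rho)\le\tau^{n+p}\mu(x,\rho)\quad\Longrightarrow\quad\mu(x,\tau\rho)\le C_1\tau\,\mu(x,\rho).$$

*Proof.* Place the boundary point at the origin. Write $\mu=\mu(0,\rho)$, $\kappa=\tau^{n+p}$ and $\mathcal E=\rho^{n-p}\mu^p$. As $\Omega$ is convex or $C^1$, for small $\rho_0$ there is a unit vector $e$ with $x\cdot e\ge-\tau\rho$ on $\Omega_\rho$.

Let $|x|_*$ be the $\ell_q$ norm for the first choice of $\Phi$ and the Euclidean norm for the second. For a smooth increasing function $\varphi$ and $t=|x|_*$,

$$a\big(D\varphi(|x|_*)\big)=\varphi'(t)^{p-1}\frac xt,\qquad \operatorname{div}a\big(D\varphi(|x|_*)\big)=t^{1-n}\big(t^{n-1}\varphi'(t)^{p-1}\big)'.$$

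Let $b$ maximize $x\cdot e$ on $\{|x|_*\le1\}$, and put $\Psi(x)=1-|b+x|_*^{-n}$. On the half-space $x\cdot e\ge0$ we have

$$\operatorname{div}a(D\Psi)\le0,\qquad 0\le\Psi\le C|x|,\qquad |D\Psi|\le C.$$

Strict convexity of the norm and compactness give $\Psi\ge c_1>0$ there for $|x|\ge1/8$, uniformly in $e$.

Set $k=C_0\mu$, $\psi(x)=(k/c_1)\Psi(x/\rho+\tau e)$, $w=(z-\psi)^+$ and $\eta=\omega_{0,\rho/2}$. By (4) and the divergence theorem,

$$\int_\Omega\big(a(Dz)-a(D\psi)\big)\cdot D(\eta w)\le\int_{\Omega_\rho}gz^++C\Big(\frac k\rho\Big)^{p-1}\int_{\Gamma_\rho}z^+\le C\kappa\mathcal E.$$

The last step uses Hölder's inequality and $H\le\kappa\mu$.

On the support of $D\eta$ we have $\psi\ge k$, so (6) gives $\|wD\eta\|_p^p\le C\kappa^p\mathcal E$. By (5),

$$\int_{\Omega_{\rho/2}}\big(|Dz^+|^p+|D\psi|^p\big)\le C\mathcal E .$$

Hence the term containing $D\eta$ is at most $C\kappa\mathcal E$ in modulus. From (1) we obtain $\int\eta|Dw|^p\le C\kappa\mathcal E$, and so $\|D(\eta w)\|_p^p\le C\kappa\mathcal E$. For small $\rho_0$, Poincaré's inequality gives $\|\eta w\|_p^p\le C\kappa\rho^n\mu^p$.

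Finally, $z^+\le C\tau\mu+\eta w$ on $\Omega_{\tau\rho}$. Therefore

$$\mu(0,\tau\rho)\le C\tau\mu+C(\kappa\tau^{-n})^{1/p}\mu\le C_1\tau\mu.\qquad■$$

## 4. Main Construction

From now on constants may also depend on $c$, $\beta$ and a given bound $R$. For a fixed $y\in V$ define

$$\mathcal D(\chi)=\int_\Omega\big(|Dy|^{p-2}|D\chi|^2+|D\chi|^p\big).$$

**Lemma 1.** *Let $p>2$. There is $r_0=r_0(p,\Omega)\in(0,1]$ such that the following holds. Suppose that $\|f\|_q,\|y\|_p\le R$, $\mathbf Ay-f\in K^+$, and*

$$\int_\Gamma(y^-)^p\le r^{pq-1},\qquad 0<r\le r_0 .$$

*Then there is $0\le\chi\in V$ with*

$$y+\chi\in K,\qquad \mathcal D(\chi)\le Cr^q,\qquad\|\chi\|_p\le Cr^{q/2}.$$

*If $n<pq$, then also $y^-\le Cr^{q-n/p}$ on $\Gamma$.*

*Proof.* The function $z=-y$ satisfies (4) with $g=|f-cj(y)|$, and $\|g\|_q\le C$. Since $q<2\le n$, we have $\gamma_2<1$. Fix $\sigma\in(\gamma_2,1)$, and then $\tau\le1/8$ with $C_1\tau\le\tau^\sigma$. Let $r_0=\rho_0$ be given by Proposition 2. Increasing $r$ by a bounded factor, we assume that it is one of the numbers $\tau^i\rho_0$. Below, $\rho$ runs through those of these numbers which lie in $[r,\rho_0]$.

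*Step 1: stopping radii.* Let $X$ be a maximal $r/8$-separated subset of $\Gamma$. For $x\in X$, let $\rho(x)$ be the smallest $\rho$ with $H(x,\rho)>\tau^{n+p}\mu(x,\rho)$, or $\rho_0$ if there is none. Put $\mu_x=\mu(x,\rho(x))$. Proposition 2 applies at all radii $\rho<\rho(x)$, and always $\mu(x,\tau\rho)\le\tau^{-n/p}\mu(x,\rho)$. Hence

$$k_x:=C_0\mu(x,r)\le C_2\big(r/\rho(x)\big)^\sigma\mu_x.\tag{9}$$

For each $\rho$, order the points with $\rho(x)=\rho$ by decreasing $\mu_x$, and select greedily a $\rho/8$-separated subset $Z_\rho$. Every $x\in X$ with $\rho(x)=\rho$ then lies within $\rho/8$ of some $x'\in Z_\rho$ with $\mu_{x'}\ge\mu_x$. The balls $B(x,\rho)$, $x\in Z_\rho$, have bounded overlap, so

$$\sum_{x\in Z_\rho}\big(\rho^n\mu_x^p+G(x,\rho)\big)\le C\rho^{pq}.\tag{10}$$

For $\rho<\rho_0$ this follows from $\mu_x\le CH(x,\rho)$ and $\rho\,r^{pq-1}\le\rho^{pq}$. For $\rho=\rho_0$ it follows from $\|y\|_p\le R$.

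*Step 2: the lifting function.* Define

$$\psi_x=(\mu_x\,\omega_{x,\rho/2}-y^+)^+\quad(x\in Z_\rho),\qquad \phi_x=\omega_{x,r/4}\,(z-k_x)^+\quad(x\in X),$$

$$\chi=C_2\max_\rho\max_{x\in Z_\rho}(r/\rho)^\sigma\psi_x+\max_{x\in X}\phi_x .$$

The sets $\Gamma_{r/8}(x)$, $x\in X$, cover $\Gamma$. Almost everywhere on $\Gamma_{r/8}(x)\cap\{y<0\}$ we have $\psi_{x'}=\mu_{x'}$, with $x'$ as above. By (9), $\chi\ge k_x+(z-k_x)^+\ge-y$ there. Thus $y+\chi\in K$.

*Step 3: its energy.* The subtraction of $y^+$ confines $\psi_x$ to the set $\{z>-\mu_x\}$, on which (5) controls $Dy$. Taking $k=-\mu_x$ in (5), we get

$$\rho^p\int_{\{\psi_x>0\}}\big(|Dy|^p+|D\psi_x|^p\big)+\|\psi_x\|_p^p\le C\big(\rho^n\mu_x^p+G(x,\rho)\big).$$

Similarly, (5) and (6) give

$$r^p\int_{\{\phi_x>0\}}\big(|Dy|^p+|D\phi_x|^p\big)+\|\phi_x\|_p^p\le CG(x,r),$$

and $\sum_{x\in X}G(x,r)\le Cr^{pq}$.

For $\xi\ge0$ and $0\le t\le1$, we have $\mathcal D(t\xi)\le Ct^2\int_{\{\xi>0\}}(|Dy|^p+|D\xi|^p)$. Also, $\mathcal D$ of a finite maximum is at most the sum of the individual values. Using (10) and $q/2<\sigma<q$, we obtain

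$$\mathcal D(\chi)\le C\sum_\rho(r/\rho)^{2\sigma}\rho^q+Cr^q\le Cr^q,$$

$$\|\chi\|_p^p\le C\sum_\rho(r/\rho)^{p\sigma}\rho^{pq}+Cr^{pq}\le Cr^{p\sigma}\le Cr^{pq/2}.$$

*Step 4: the uniform bound.* By (10), $\mu_x\le C\rho(x)^{q-n/p}$ for all $x\in X$. As $\sigma>q-n/p$, (9) gives $\mu(x,r)\le Cr^{q-n/p}$. If $n<pq$, we apply (7) with radius $r/2$ at the Lebesgue points in $\Omega_{r/2}(x)$ and take traces. ■

To find an exact solution near $y$ we use a proximal step, in the spirit of Brøndsted and Rockafellar (1965). Let $\Lambda\ge0$ with $c+\Lambda>0$, and let $\tilde y$ minimize

$$\int_\Omega\Big(\Phi(D\xi)+\frac cp|\xi|^p+\frac\Lambda p|\xi-y|^p-f\xi\Big)$$

over $\xi\in K$. Then $\tilde y\in S(f+h)$ with $h=-\Lambda j(\tilde y-y)$. Put $\tilde v=\mathbf A\tilde y-f-h$.

**Lemma 2.** *If $v=\mathbf Ay-f\in K^+$ and $0\le\chi\in V$, then, with $C$ independent of $\Lambda$,*

$$(c+\Lambda)\|(y-\tilde y)^+\|_p^p\le C\langle v,|y|\rangle,\tag{11}$$

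$$(c+\Lambda)\|(\tilde y-y-\chi)^+\|_p^p\le C\big(\mathcal D(\chi)+\langle\tilde v,(y+\chi)^-\rangle\big).\tag{12}$$

*Proof.* We have $\mathbf A\tilde y-\mathbf Ay+\Lambda j(\tilde y-y)=\tilde v-v$. Test this identity with $-(y-\tilde y)^+$. Since $(y-\tilde y)^+\le|y|$ on $\Gamma$, monotonicity gives (11).

Next test it with $\phi=(\tilde y-y-\chi)^+$. On $\Gamma$ we have $\phi\le\tilde y+(y+\chi)^-$, so the right side is at most $\langle\tilde v,(y+\chi)^-\rangle$. The terms of order zero on the left are at least $C^{-1}(c+\Lambda)\|\phi\|_p^p$. For the gradient term, add the convexity inequalities

$$\Phi(Dy+D\chi)\ge\Phi(D\tilde y)+a(D\tilde y)\cdot(Dy+D\chi-D\tilde y),$$

$$\Phi(D\tilde y)\ge\Phi(Dy)+a(Dy)\cdot(D\tilde y-Dy).$$

The result is

$$\big(a(D\tilde y)-a(Dy)\big)\cdot D(\tilde y-y-\chi)\ge-\big[\Phi(Dy+D\chi)-\Phi(Dy)-a(Dy)\cdot D\chi\big].$$

Integrating over $\{\phi>0\}$ and using (2), we obtain (12). ■

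**Theorem 1.** *There is $F_0=F_0(p,\Omega,\beta)>0$ with the following property. Let $\|f\|_q,\|y\|_p\le R$, $v=\mathbf Ay-f\in K^+$ and $F=F(y,v)\le F_0$.*

a) *If $c>0$, then $\|y-S(f)\|_p\le CF^{\theta_1}$.*

b) *For any $c\ge0$ there are $h\in L_q(\Omega)$ and $\tilde y\in S(f+h)$ with $\|h\|_q+\|y-\tilde y\|_p\le CF^{\theta_2}$.*

*Proof.* If $F=0$, then $y\in S(f)$. Otherwise define $r$ by $r^{pq-1}=\max(1,\beta^{-1})F$, with $F_0$ so small that $r\le1$, and $r\le r_0$ if $p>2$. In case a) put $i=1$, $t=r^{\gamma_1}$, $s=p$, $\Lambda=0$. In case b) put $i=2$, $t=r^{\gamma_2}$, $s=2$, $\Lambda=t^{2-p}$. In both cases $F\le t^s$. We claim that there is $0\le\chi\in V$ with

$$\|\chi\|_p\le Ct,\qquad \mathcal D(\chi)+\langle\tilde v,(y+\chi)^-\rangle\le Ct^s.\tag{13}$$

Let $p>2$. If $\gamma_i=q-n/p$, the last assertion of Lemma 1 allows us to take the constant $\chi=Ct$. Otherwise we take the function constructed in that lemma.

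Let $p=2$, so that $t=r$ and $\Lambda\in\{0,1\}$. We use the following theorem (Brezis, 1972; see also Barbu, 1993): in a smooth bounded domain, the solution of the Signorini problem for $-\Delta+1$ with right side $\tilde f\in L_2$ has $W_2^2$ norm at most $C(1+\|\tilde f\|_2)$. Testing the inequality for $\tilde y$ with $\tilde y$ gives $\|\tilde y\|_2\le C$. Hence $\|\tilde y\|_{W_2^2}\le C$. Take $\chi=r|D\tilde y|$. Then $\|\chi\|_V\le Cr$ and $0\le\tilde v\le\chi/r$ on $\Gamma$. As $(y+\chi)^-$ vanishes unless $\chi<y^-$,

$$\langle\tilde v,(y+\chi)^-\rangle\le r^{-1}\int_\Gamma(y^-)^2\le r^2 .$$

This proves (13). The case $p=2$ rests on the same regularity of the reaction as the estimate of Chouly and Hild (2013).

By Lemma 2 and (13),

$$\|\tilde y-y\|_p\le Ct+C\big(t^s/(c+\Lambda)\big)^{1/p}\le Ct.$$

In case a), $\tilde y=S(f)$. In case b), $\|h\|_q=\Lambda\|\tilde y-y\|_p^{p-1}\le Ct$. ■

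**Remark 2.** Let $c>0$ and suppose that $v^*=\mathbf AS(f)-f$ is bounded in $L_q(\Gamma)$. Monotonicity alone gives

$$\|y-S(f)\|_V^p\le C\big(\langle v^*,y^-\rangle+\langle v,|y|\rangle\big)\le CF^{1/p}.$$

This is an error bound with exponent $1/p^2$, leading to the order $\varepsilon^{1/(p^2-1)}$. In comparison, $\theta_1\ge1/(p^2-p+1)$.

## 5. Order of Convergence

**Theorem 2.** *Let $f\in L_q(\Omega)$ and let $L$ be regular. The following estimates hold for all small $\varepsilon$, with $C$ independent of $\varepsilon$.*

a) *If $c>0$ and $U$ is nonempty and bounded in $L_q(\Omega)$, then $0\le J-J_\varepsilon\le C\varepsilon^{\alpha_1}$.*

b) *If $c\ge0$ and $U=U_M$ with a calm radius $M$, then $0\le J-J_\varepsilon\le C\varepsilon^{\alpha_2}$.*

*Proof.* By Remark 1, it suffices to consider triples $(u,y,v)$ with $L+F/\varepsilon\le J+1$. For these, $\|y\|_p\le C$ and $F\le C\varepsilon$, so Theorem 1 applies with right side $f+u$. In case a),

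$$L(u,y)\ge L\big(u,S(f+u)\big)-CF^{\theta_1}\ge J-CF^{\theta_1}.$$

In case b),

$$L(u,y)\ge L(u+h,\tilde y)-CF^{\theta_2}\ge J\big(M+CF^{\theta_2}\big)-CF^{\theta_2}\ge J(M)-CF^{\theta_2}.$$

It remains to note that $F/\varepsilon-CF^{\theta_i}\ge-C\varepsilon^{\alpha_i}$ for all $F\ge0$. ■

## 6. Examples

In this section $\Omega$ has a flat boundary part:

$$\Omega\cap(-2,2)^n=(-2,2)^{n-1}\times(0,2).$$

Let $Y$ be smooth and constant outside a compact subset of $(-2,2)^n$. Then $\mathbf AY=f+v$, where

$$|f|\le C|DY|^{p-2}|D^2Y|+c|Y|^{p-1},\tag{14}$$

and $v=-a_n(DY)$ on the flat part, $v=0$ on the rest of $\Gamma$. In particular, $v=0$ wherever $\partial_nY=0$.

Below, $k$ is a large integer, constants are independent of $k$, and $\asymp$ denotes equality up to such constants. Put $\ell_k=k^{-2}$. Fix points $b_k$, $k\ge k_0$, on the flat part such that the balls $B(b_k,8\ell_k)$ are disjoint and lie in $(-1,1)^n$.

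In the first two examples we prove, for $r=2^{-k}$, all large $k$ and all $\varepsilon>0$, that

$$J-J_\varepsilon\ge k^{-C}r^{\gamma_i}-Cr^{pq-1}/\varepsilon .\tag{15}$$

Given a small $\varepsilon$, take the least such $k$ for which the subtracted term is at most half of the first. Then $k\le C|\ln\varepsilon|$ and $r^{pq-1-\gamma_i}\ge\varepsilon|\ln\varepsilon|^{-C}$. Thus (15) implies

$$J-J_\varepsilon\ge\varepsilon^{\alpha_i}|\ln\varepsilon|^{-C}\qquad\text{for all small }\varepsilon.\tag{16}$$

**Example 1.** The optimal state will rest on arrays of small discs, and the auxiliary problem will gain by releasing one array. For $p<n$ the discs have, up to logarithms, the critical size familiar from (Cioranescu and Murat, 1982).

**Theorem 3.** *Let $c>0$, $M>0$, $L=L_0$ and $U=\{u\in U_M:u\ge0\}$. There are $f\in L_q(\Omega)$ and $z_d\in V$ for which (16) holds with $i=1$. If $p=2$, such data also exist for $U=U_M$. The exponent $\theta_1$ in Theorem 1 cannot be increased.*

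*Proof. Step 1: the discs.* Write $r=2^{-k}$, $\ell=\ell_k$, $b=b_k$. Take an $(n-1)$-cube in $\Gamma$ with centre $b$ and diameter $\ell$. Divide it into

$$N\asymp\max(1,r^{p-n})=r^{pq-n-p\gamma_1}$$

equal cubes of side $d$ with centres $x^i$. Then $d/r\to\infty$. Let $E=\bigcup_i\Gamma_r(x^i)$, so that $|E|\asymp Nr^{n-1}\ge r^{p-1}/C$. We claim that

$$\Big(\frac1{|E|}\int_E|\xi|^p\Big)^{1/p}\le T\|\xi\|_V,\qquad T=Ck^n\ge1.\tag{17}$$

Let $\xi_\rho$ be the mean of $\xi$ over the half-ball $\Omega_\rho(x^i)$. For $\rho/2\le\rho'\le\rho\le d/2$, the Poincaré and trace inequalities give

$$|\xi_{\rho'}-\xi_\rho|^p+\rho^{1-n}\int_{\Gamma_\rho(x^i)}|\xi-\xi_\rho|^p\le C\rho^{p-n}\int_{\Omega_\rho(x^i)}|D\xi|^p .$$

At most $k$ such steps lead from $r$ to $d/2$, and $\rho^{p-n}\le CN$ at each of them. Hence

$$r^{1-n}\int_{\Gamma_r(x^i)}|\xi|^p\le Ck^pN\int_{\Omega_{d/2}(x^i)}|D\xi|^p+Cd^{1-n}\int_{\Gamma_{d/2}(x^i)}|\xi|^p .$$

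Averaging over $i$ and using $Nd^{n-1}\asymp\ell^{n-1}$ proves (17).

*Step 2: the data.* Put $W=r^{\gamma_1}/k$ and

$$Y_k=W\Big(\omega_{b,8\ell}-\sum_i\omega_{x^i,r}\Big)-\vartheta\,x_n\sum_i\omega_{x^i,r/2}.$$

Then $Y_k\in K$ and $\mathbf AY_k=f_k+v_k$, where $v_k=\sum_i(\vartheta\omega_{x^i,r/2})^{p-1}$ and $v_kY_k=0$ on $\Gamma$. Choose $\vartheta>0$ so that

$$m:=\int_\Gamma v_k=(\delta W)^{p-1},\qquad\delta=\delta_0T^{-q},$$

where $\delta_0\in(0,1)$ is a constant fixed below. Then $v_k\le Cm/|E|$ and $\vartheta\le CW/r$. By (14),

$$\|f_k\|_q^q+\|Y_k\|_V^p\le CW^p\big(Nr^{n-pq}+\ell^{n-pq}\big)\le Ck^{-p}.$$

The supports are disjoint. So $y^*=\sum Y_k$ converges in $V$, $f=\sum f_k$ converges in $L_q$, and, by continuity of $\mathbf A$, $v^*=\sum v_k$ converges in $V^*$. Consequently $y^*=S(f)$.

Let $z_d=y^*-1$. The comparison principle gives $S(f+u)\ge y^*$ for $u\ge0$. Thus $u=0$ is optimal and $J=|\Omega|$.

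*Step 3: releasing the $k$-th array.* Let $y$ solve the variational inequality with right side $f$ on the larger cone

$$K_k=\{\xi\in V:\xi\ge0\text{ on }\Gamma\setminus E\}.$$

Then $v=\mathbf Ay-f$ is nonnegative on $K_k$, and $\langle v,y\rangle=0$. Since $\pm y^-\in K_k$, also $\langle v,|y|\rangle=0$. By (11), $w=y^*-y\ge0$.

For $l\ne k$ we have $\langle v_l,w\rangle=-\langle v_l,y\rangle\le0$. Test the equation $\mathbf Ay^*-\mathbf Ay=v^*-v$ with $w$ and use (17):

$$C^{-1}\|w\|_V^p+\langle v,y^*\rangle\le\langle v_k,w\rangle\le CmT\|w\|_V.$$

Hence $\|w\|_V\le CT^{q-1}\delta W$ and $\langle v,y^*\rangle\le CT^q\delta Wm$, with $C$ independent of $\delta_0$. We fix $\delta_0$ so that

$$\|w\|_V\le W/T,\qquad\langle v,y^*\rangle\le Wm/2.\tag{18}$$

Since $y^-\le w$ on $\Gamma$, (17) gives

$$F(y,v)\le\beta|E|W^p\le Cr^{pq-1}.\tag{19}$$

*Step 4: the drop of the state.* Let $\eta=\omega_{b,2\ell}$. As $y^*-W\eta\in K_k$, (18) gives $\langle v,\eta\rangle\le m/2$. On the other hand, $\langle v^*,\eta\rangle=m$.

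In the region $\ell/2<|x-b|<4\ell$ we have $y^*=W$ and $v^*=0$. Thus $\int a(Dw)\cdot D\xi\le0$ for all $\xi\ge0$ supported there. Caccioppoli's inequality bounds the $L_p$ norm of $Dw$ on the support of $D\eta$ by $C\ell^{-1}\|w\|_p$. Also $|y^*|\le CW$ on the support of $\eta$. Therefore

$$\tfrac12(\delta W)^{p-1}\le\langle\mathbf Ay^*-\mathbf Ay,\eta\rangle\le C\ell^{-p}\|w\|_p^{p-1}+CW^{p-2}\|w\|_p\le C\ell^{-p}W^{p-2}\|w\|_p.$$

So $\|w\|_p\ge k^{-C}r^{\gamma_1}$. Together with (19), this proves the assertion about $\theta_1$.

By (18), $\|w\|_{pn/(n-1)}\le CW$, and Hölder's inequality then gives $\|w\|_1\ge k^{-C}r^{\gamma_1}$. For large $k$,

$$L_0(0,y)=\int_\Omega|1-w|^p\le|\Omega|-p\|w\|_1+CW^2\le J-k^{-C}r^{\gamma_1}.$$

With (19) and Remark 1, we obtain (15).

*Step 5: the ball for $p=2$.* We use the convexity of the solution map (cf. Mignot, 1976). By (12) with $\chi=0$, $S(f)$ is the least $y\in K$ with $\mathbf Ay-f\in K^+$. Since $\mathbf A$ is linear, the continuous function $u\mapsto\int_\Omega S(f+u)$ is convex. Let $P\in L_2(\Omega)$ be a subgradient at $0$. Choose $t>0$ with $u^*=-tP\in U_M$, and take the data $f-u^*$ and $z_d=y^*-t$. Every feasible pair $(u,\hat y)$ satisfies

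$$L_0(u,\hat y)-L_0(u^*,y^*)\ge2t\int_\Omega(\hat y-y^*)+2\int_\Omega u^*(u-u^*)\ge0.$$

So $(u^*,y^*)$ is optimal. For $y$ from Step 3, $L_0(u^*,y)=J-2t\|w\|_1+\|w\|_2^2$, and (15) follows again. ■

**Example 2.** To test part b), we connect the discs to the interior by regions where the operator is nondegenerate. A much smaller change of the control then cannot repair the violation.

**Theorem 4.** *Let $c\ge0$. The exponent $\theta_2$ in Theorem 1 cannot be increased. Moreover, for $f=0$ there is a regular, sequentially weakly lower semicontinuous $L$ such that every radius $M>0$ is calm and (16) holds with $i=2$ and $U=U_M$.*

*Proof. Step 1: an almost feasible state.* Let $r=2^{-k}$ and $\lambda=r^{\gamma_2}$. Divide $[0,1]^{n-1}\times\{0\}$ into

$$N=d^{1-n}\asymp r^{pq-n-p\gamma_2}$$

cubes of side $d$ with centres $x^i$. The exponent of $r$ lies in $[2-n,0]$, so $d/r\to\infty$. Put $Q(t)=(\lambda/r)(r/t)^{(n-q)/p}$. For $r\le t\le1$,

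$$NQ(t)^pt^{n-q}\asymp1,\qquad Q(t)^2t^{2-q}=\lambda^2r^{-q}(t/r)^{q-2n/p}\le1.\tag{20}$$

Choose a smooth nondecreasing $\varphi$ which equals $-\lambda$ on $[0,r]$, is constant on $[d/2,\infty)$, and satisfies

$$\varphi'=3^nQ\ \text{ on }[2r,d/4],\qquad\varphi'+t|\varphi''|\le CQ.$$

Then $\varphi(3r)\ge0$, and $|\varphi|\le C$ by (20).

Let $d_1=d/(8\sqrt n)$. Let $\eta_0\in C_0^\infty((-2,2)^n)$ equal $1$ on $[0,1]^n$. Let $\eta_1$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define

$$\bar y(x)=\varphi\big(\min_i|x-x^i|\big)+\eta_0(x)\,\eta_1(x_n/d_1)\,x_n^q.$$

Its conormal derivative vanishes, so $\bar f=\mathbf A\bar y$ is a function.

The first and second derivatives of the second summand are $O(x_n^{q-1})$ and $O(x_n^{q-2})$. By (14), $\bar f$ is bounded wherever the first summand is locally constant. Where both summands vary, $x_n\asymp|x-x^i|\asymp d$, and $d^{q-1}\le CQ(d)$ by (20). Thus $|D\bar y|+t|D^2\bar y|\le CQ(t)$ for $r\le t=|x-x^i|\le d/2$. We obtain

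$$\|\bar f\|_q^q\le C+CN\int_r^dQ^pt^{n-q-1}dt\le Ck,\qquad F(\bar y,0)\le C\lambda^pNr^{n-1}\le Cr^{pq-1}.\tag{21}$$

*Step 2: distance to the exact solutions.* Let $y\in S(\bar f+h)$, $w=y-\bar y$ and $\Delta=\|h\|_q+\|w\|_p$. We claim that

$$\Delta\ge\lambda/(Ck).\tag{22}$$

We may assume $\Delta\le\lambda$. The reaction $v$ of $y$ satisfies

$$\langle v,1\rangle=c\int_\Omega\big(j(y)-j(\bar y)\big)-\int_\Omega h\le C\Delta.$$

Since $\langle v,y\rangle=0$ and $\bar y\ge-\lambda$ on $\Gamma$,

$$\mathcal E:=\int_\Omega\big(a(Dy)-a(D\bar y)\big)\cdot Dw\le\int_\Omega hw+\lambda\langle v,1\rangle\le C\lambda\Delta.\tag{23}$$

Let $\Pi_i$ be the product of the $i$-th cube with $(d_1,1)$, and let

$$\Sigma_i=x^i+\big\{x:\ 2r<|x|<d/4,\ \ x_l>|x|/(2\sqrt n)\text{ for } l=1,\dots,n\big\}.$$

All partial derivatives of $\bar y$ are at least $Q(|x-x^i|)/C$ in $\Sigma_i$. In $\Pi_i$ we have $\partial_n\bar y\ge x_n^{q-1}$.

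On $\Gamma_r(x^i)$ we have $w\ge\lambda$. Compare the mean of $w$ over this disc with its mean over the inner spherical cap of $\Sigma_i$, by the $W_1^1$ trace and Poincaré inequalities in $\Omega_{2r}(x^i)$. Pass to the outer cap by integrating along rays. That cap is a graph of bounded slope lying in $\Pi_i$, so from it we can integrate vertically. This gives

$$\lambda\le Cr^{1-n}\int_{\Omega_{2r}(x^i)}|Dw|+C\int_{\Sigma_i}\frac{|Dw|}{|x-x^i|^{n-1}}+Cd^{1-n}\int_{\Pi_i}\big(|\partial_nw|+|w|\big).$$

Average over $i$, and use (1) and Hölder's inequality:

$$\lambda\le C\Big(\frac{r^{p-n}\mathcal E}N\Big)^{1/p}+C\Big(\mathcal E\int_r^d\frac{dt}{NQ^{p-2}t^{n-1}}\Big)^{1/2}+C\Big(\mathcal E\int_0^1t^{q-2}dt\Big)^{1/2}+C\Delta .$$

By (20), $r^{p-n}/N\le C\lambda^{p-2}$ and $NQ^{p-2}t^{n-2}\ge1/C$. Inserting (23), we get

$$1\le C(\Delta/\lambda)^{1/p}+C(k\Delta/\lambda)^{1/2},$$

which proves (22).

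*Step 3: a fixed problem.* The set $\mathcal G=\{(u,y):y\in S(u)\}$ contains $(0,0)$ and is invariant under $(u,y)\mapsto(t^{p-1}u,ty)$ for $t>0$. Put $y_k=\bar y/k$ and $u_k=\mathbf Ay_k=k^{1-p}\bar f$. Let $\Delta_k$ be the distance from $(u_k,y_k)$ to $\mathcal G$ in the norm $\|u\|_q+\|y\|_p$. By (21) and (22),

$$(u_k,y_k)\to0,\qquad F(y_k,0)\le Cr^{pq-1},\qquad\Delta_k\ge r^{\gamma_2}/(Ck^p).$$

This proves the assertion about $\theta_2$. Define

$$L(u,y)=\inf_k\big(\|u-u_k\|_q+\|y-y_k\|_p-\Delta_k\big).$$

This function is regular. It is sequentially weakly lower semicontinuous because $(u_k,y_k,\Delta_k)\to0$ in norm. It is nonnegative on $\mathcal G$ and vanishes at $(0,0)$. Hence $J(M)=0$ for all $M$, and every radius is calm. For large $k$ the triples $(u_k,y_k,0)$ are admissible in (3) and give (15). ■

**Example 3.** Theorem 2 requires either absorption or calmness. If both are missing, no rate need exist, even with the original $L_0$ and $U_M$.

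**Theorem 5.** *Let $c=0$, $n>pq$, $M>0$, $L=L_0$ and $U=U_M$. For every function $\phi$ with $\phi(\varepsilon)\to0$ as $\varepsilon\to0$, there are $f\in L_q(\Omega)$ and $z_d\in V$ such that the initial problem has a unique solution and $J-J_\varepsilon\ge\phi(\varepsilon)$ for all small $\varepsilon$.*

*Proof.* For radii $0<r_k\le\min(\ell_k,2^{-k})$ put

$$y^*=1-\sum_{k\ge k_0}(1-2^{-k})\,\omega_{b_k,r_k}.$$

Since $\sum r_k^{n-pq}<\infty$, we have $y^*\in V$, and $f^*=\mathbf Ay^*\in L_q(\Omega)$ by (14). Also $\int_\Omega f^*=0$. Let $u^*=-M|\Omega|^{-1/q}$, $f=f^*-u^*$ and $z_d=y^*-1$.

If $u\in U_M$ and $y\in S(f+u)$ has reaction $v$, then $\int_\Omega(u-u^*)=-\langle v,1\rangle\le0$. The equality case of Hölder's inequality forces $u=u^*$, and so $v=0$. Thus $y=y^*+t$ with a constant $t$. As the essential infimum of $y^*$ on $\Gamma$ is zero, $t\ge0$. The unique solution is therefore $(u^*,y^*)$.

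The triple $(u^*,y^*-2^{-k},0)$ is admissible in (3). It satisfies

$$L_0\le J-2^{-k}|\Omega|,\qquad F\le C\sum_{l>k}r_l^{n-1}.$$

Choose $\varepsilon_k\downarrow0$ with $\phi\le2^{-k-1}|\Omega|$ on $(0,\varepsilon_k]$. Then choose the radii so small that the bound for $F$ is at most $2^{-k-1}|\Omega|\,\varepsilon_{k+1}$ for every $k$. For $\varepsilon_{k+1}\le\varepsilon\le\varepsilon_k$ we obtain $J-J_\varepsilon\ge2^{-k-1}|\Omega|\ge\phi(\varepsilon)$. ■

## 7. Conclusions

For $L_q$ data in the domains considered here, the penalty of Solonoukha (1996) bounds the distance to the exact control–state pairs. With absorption it also bounds the $L_p$ error of the state at a fixed control. The exponents $\theta_2$ and $\theta_1$ in these bounds are best possible.

For regular utility functions, the worst-case exponent of the optimal value is $\alpha_1$ with absorption and bounded control sets, and $\alpha_2$ for balls of calm radius. In particular, for $p=2$ and $c>0$ the original model problem has worst-case exponent exactly $1/2$ in every dimension $n\ge2$. For $c=0$ and $n>pq$ it has no general rate.

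Two questions remain open. One is whether the logarithmic factors in (16) can be reduced. The other is whether, for $p>2$ and a calm radius, the differentiability of the particular function $L_0$ permits an exponent larger than $\alpha_2$.
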